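# The sampling clock as a spare actuator: setpoint tracking at the sampling instants under controller-driven sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant left with fewer actuators than performance outputs can rest only at the setpoints of a proper subspace. Under controller-driven sampling, the controller has one further degree of freedom per step, the sampling period. We ask whether this can replace a lost actuator when the setpoint must be met at the sampling instants, though not between them. If one actuator is missing, alternating between two tuned periods restores every setpoint for an open set of plants, provided there are more states than outputs. For another open set, no choice of periods helps. If two or more are missing, then for almost every plant no sequence of periods from a compact range gains any setpoint. Undamped mechanical plants with position outputs are an exception: for almost all of them, a prescribed pair of distinct periods compensates for half of the actuators.

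## I. Introduction

A virtual actuator (VA) is a block placed between a nominal controller and a faulty plant, so that the controller continues to see the healthy plant [2]. Osella, Haimovich and Seron [1] extended VAs to controller-driven sampling, where the controller selects each sampling period. They assume enough redundancy for every setpoint to remain an equilibrium output after the fault, and they remark that no fault tolerance mechanism can do without this assumption.

The remark is correct for their objective, which is tracking under every sequence of periods. Their architecture nevertheless suggests a different question. A fault removes one scalar decision per step, and the choice of the period supplies one. *Can the clock replace the lost actuator?*

We measure tracking at the sampling instants, as the theorems of [1] do. Let the plant have $n$ states, $q$ performance outputs and $s$ surviving actuators.

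- If $s=q-1$ and $n>q$, the answer is positive for one open set of plants and negative for another (Theorem 2). It is positive for almost all input and output matrices if the plant consists of more than $q$ sufficiently lightly damped modes with rationally independent frequencies (Theorem 3). Two periods suffice, and they do not depend on the setpoint. For stable plants they can be tuned locally by feedback (Theorem 4).
- For almost every undamped mechanical plant with position outputs, $s\ge q/2$ suffices and the two periods need no tuning (Theorem 5).
- If $s\le q-2$, the answer is negative for almost every unstructured plant. Whatever the periods, $n-s+1$ consecutive equal output samples force the plant to be at rest (Theorem 6). By duality, two surplus actuators generically allow a VA that knows the next $n-q$ periods to restore the whole sampled output trajectory, whereas one need not (Theorem 7).

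Multirate inputs and generalised holds [3], [4] also create additional inputs, and this effect underlies the stealthy attacks of [5]. These methods vary the input between output samples. Here every input update is also an instant at which all $q$ outputs are tested. Switching times are familiar control variables in pulse-width modulation, but we know of no earlier study of the present question.

The closest precedents for Theorem 6 state that non-square systems [6] and tall multirate systems [7] generically have no finite nonzero zeros. There the sampling pattern is fixed before the plant is drawn. Here the periods may depend on the plant and need not repeat, and this raises the required surplus of outputs from one to two.

Section II formulates the problem and Section III gives the design. Sections IV and V contain the positive and negative results. An example and conclusions follow in Sections VI and VII.

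## II. Problem formulation

### A. Plant and schedules

The healthy plant is $\dot x=Ax+Bu$, $v=Cx$, with $x\in\mathbb R^n$, $v\in\mathbb R^q$, $m$ inputs and $A$ invertible. A fault removes some columns of $B$ and leaves $B_f\in\mathbb R^{n\times s}$, with $s\ge1$. From now on $u\in\mathbb R^s$. Put

$$G=A^{-1}B_f,\qquad A^h=e^{Ah},\qquad B^h=(A^h-I)A^{-1}B,\qquad B_f^h=(A^h-I)G .$$

The input equals $u_k$ on $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}=t_k+h_k$. Write $x_k=x(t_k)$ and

$$e_k=x_k+Gu_k,\qquad \delta_k=x_{k+1}-x_k,\qquad \beta_k=u_k-u_{k-1}.$$

The faulty plant then satisfies

$$\delta_k=(A^{h_k}-I)e_k,\qquad e_k=A^{h_{k-1}}e_{k-1}+G\beta_k. \tag{1}$$

It is at rest on $[t_k,t_{k+1}]$ exactly when $e_k=0$. Its equilibrium outputs form the subspace $\mathcal E=\operatorname{im}CG$.

A *schedule* is a sequence $(h_k)$ in a compact subset of $(0,\infty)$. It *holds* $v_{ref}$ if some solution with bounded state and input has $Cx_k\to v_{ref}$. "Almost every" refers to Lebesgue measure.

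**Lemma 1.** *A constant schedule with $I-A^h$ invertible holds only the setpoints in $\mathcal E$. Under any schedule, every bounded solution satisfies*

$$\limsup_{t\to\infty}|v(t)-v_{ref}|\ge\operatorname{dist}(v_{ref},\mathcal E).$$

*Proof.* Average $Cx_k+CGu_k=C(A^h-I)^{-1}(x_{k+1}-x_k)$ over $k$ for the first claim. Average $v+CGu=CA^{-1}\dot x$ over $t$ for the second. ∎

A setpoint outside $\mathcal E$ therefore always entails intersample ripple. The question is relevant when the output matters at the sampling events, for instance when these trigger a tool or an exposure.

### B. Nominal controller and virtual actuator

The nominal controller reads a signal $y_c$ and produces $u_c\in\mathbb R^m$. Its references satisfy $x_{ref}=-A^{-1}Bu_{ref}$ and $v_{ref}=Cx_{ref}$. With measured plant output $y=C_yx$, the VA of [1] is

$$\theta^+=A^h\theta+B^hu_c-B_f^hu,\qquad y_c=y+C_y\theta, \tag{2}$$

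$$u=-M^h\theta+N^hu_c. \tag{3}$$

By (2), the variable $\xi=x+\theta$ obeys the healthy equations $\xi^+=A^h\xi+B^hu_c$, $y_c=C_y\xi$. As in [1], we assume that the fault is persistent and correctly diagnosed. We also let the diagnosis determine the schedule.

## III. Schedule and virtual actuator design

### A. Alternating schedules

Consider the schedule $a,b,a,b,\dots$, where $I-A^a$, $I-A^b$ and $I-A^{a+b}$ are invertible. Define

$$R_h=(I-A^h)^{-1},\qquad S=R_a+R_b-I=R_aR_b(I-A^{a+b}),$$

$$Z=CS^{-1}G,\qquad W=CR_aS^{-1}G .$$

**Lemma 2.** *The setpoints held by this schedule form the subspace $\mathcal V(a,b)=\mathcal E+W\ker Z$, whose dimension is at most $2s$.*

*Proof.* Let the input alternate between $\bar u_0$ and $\bar u_1=\bar u_0+\beta$. A two-periodic solution has increments $\delta,-\delta$. By (1), $e_0=-R_a\delta$ and $e_1=R_b\delta$, while $e_1-e_0=\delta+G\beta$. Hence the unique two-periodic solution is

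$$\delta=S^{-1}G\beta,\qquad \bar x_0=-R_a\delta-G\bar u_0,\qquad \bar x_1=\bar x_0+\delta. \tag{4}$$

Its two outputs agree exactly when $Z\beta=0$, and they then equal $-CG\bar u_0-W\beta$.

Conversely, suppose that $v_{ref}$ is held. Any limit point of the Cesàro means of $(x_{2j},x_{2j+1},u_{2j},u_{2j+1})$ is a two-periodic solution with both outputs equal to $v_{ref}$. ∎

We say that $(a,b)$ *repairs* the fault if $\mathcal V(a,b)=\mathbb R^q$.

### B. Virtual actuator design

Select $M^a,M^b$ so that $(A^b+B_f^bM^b)(A^a+B_f^aM^a)$ is Schur. Zero gains suffice if $A$ is Hurwitz. Suitable gains also exist if $(A,B_f)$ is stabilisable and $a+b$ is non-pathological. Indeed, the plant can then be stabilised with the input held over whole cycles [8], so periodic linear-quadratic design applies [9].

**Theorem 1.** *Let $(a,b)$ repair the fault, and let $M^a,M^b$ be as above. Suppose that, under the alternating schedule, the healthy closed loop converges exponentially to its reference equilibrium. Then there are $N^a,N^b$ such that, for every reference and initial condition, the faulty loop with the VA (2)–(3) is bounded and $v(t_k)\to v_{ref}$ exponentially.*

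*Proof.* By Lemma 2, we can choose a solution (4) with output $v_{ref}$ that depends linearly on $u_{ref}$. Define $N^a,N^b$ by

$$N^au_{ref}=\bar u_0+M^a(x_{ref}-\bar x_0),\qquad N^bu_{ref}=\bar u_1+M^b(x_{ref}-\bar x_1).$$

Extend $\bar x_k,\bar u_k$ periodically. Substituting $\theta=\xi-x$ in (3) gives

$$u_k-\bar u_k=M^{h_k}(x_k-\bar x_k)-M^{h_k}(\xi_k-x_{ref})+N^{h_k}(u_{c,k}-u_{ref}).$$

The last two terms decay exponentially, because the controller sees the healthy plant. By the choice of $M^a,M^b$, so does $x_k-\bar x_k$. ∎

The VA thus keeps its form. Its state now converges to a two-cycle in $\ker C$ rather than to a point.

### C. Regular repairs

Let $s=q-1$. We call $(a,b,\beta)$ a *regular repair* if

$$Z\beta=0,\qquad \operatorname{rank}[\,CG,\ W\beta\,]=q,\qquad \operatorname{rank}[\,Z,\ \partial_aZ\beta,\ \partial_bZ\beta\,]=q. \tag{5}$$

The first two conditions imply that $(a,b)$ repairs the fault. The third says that $(\beta,a,b)\mapsto Z\beta$ is a submersion. By the implicit function theorem, regular repairs *persist*: every nearby plant has a nearby regular repair.

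With $\delta=S^{-1}G\beta$ and $R_h'=dR_h/dh$, the two matrices in (5) are

$$C[\,G,\ R_a\delta\,]\qquad\text{and}\qquad CS^{-1}[\,G,\ -R_a'\delta,\ -R_b'\delta\,]. \tag{6}$$

## IV. Faults that the clock can repair

### A. Loss of one actuator without redundancy

**Theorem 2.** *Let $n>q=m\ge2$. Among plants with $A$ Hurwitz and $CA^{-1}B$ invertible, each of the following holds on a nonempty open set.*

*i) Each of the $m$ single-actuator faults has a regular repair. The periods can be required to lie in any given neighbourhood of a pair of distinct positive numbers.*

*ii) After any single-actuator fault, no schedule holds a setpoint outside $\mathcal E$.*

*Proof.* i) Fix $a\ne b$ and let $\rho_h(\lambda)=(1-e^{\lambda h})^{-1}$. As $\lambda\to-\infty$, the triples of functions

$$(1,\ \rho_a-1,\ \rho_b-1)\qquad\text{and}\qquad(\rho_a+\rho_b-1,\ \partial_a\rho_a,\ \partial_b\rho_b)$$

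are asymptotic to $(1,e^{\lambda a},e^{\lambda b})$ and $(1,\lambda e^{\lambda a},\lambda e^{\lambda b})$. Each triple is therefore linearly independent. Put $\delta=(1,\dots,1)^T$. By analyticity, for almost every negative diagonal $A$, both $(\delta,S\delta,R_a\delta)$ and $(S\delta,R_a'\delta,R_b'\delta)$ are independent triples of vectors.

Let $G$ have first column $S\delta$ and $q-2$ further generic columns, and let $\beta$ be the first unit vector. The images of $[\delta,G,R_a\delta]$ and $S^{-1}[G,R_a'\delta,R_b'\delta]$ both have dimension $q+1$ and contain $\delta$. A generic $C$ with $C\delta=0$ maps both onto $\mathbb R^q$. By (6), we have a regular repair.

Extend $\operatorname{im}G$ to a $q$-dimensional subspace $\Gamma$ on which $C$ is injective. The existence of a regular repair depends on $G$ only through its image. By persistence, one exists for every hyperplane of $\Gamma$ near $\operatorname{im}G$. Choose $q$ such hyperplanes with independent defining functionals, let $g_1,\dots,g_q$ be the dual basis, and set $B=A[g_1,\dots,g_q]$. The loss of actuator $i$ leaves the $i$th hyperplane. Persistence now gives an open set of plants.

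ii) Take a plant near one with $A=-I$ and $CB$ invertible. If $\|A+I\|\le\epsilon\le1$, then $\|A^h-e^{-h}I\|\le e^{-h}(e^{\epsilon h}-1)\le\epsilon(1-e^{-h})$. Hence, for all $h>0$,

$$A^h-I=-(1-e^{-h})(I+D_h),\qquad\|D_h\|\le\epsilon .$$

Given the fault, choose $s$ rows $C_1$ of $C$ with $C_1G$ invertible at the central plant. Suppose that $v_{ref}$ is held. After subtracting an equilibrium, we may assume $C_1x_k\to0$.

Then $C_1\delta_k\to0$, so $C_1(I+D_{h_k})(x_k+Gu_k)\to0$. For small $\epsilon$ this gives $|u_k|\le c\epsilon|x_k|+o(1)$, and thus

$$|x_{k+1}|\le\big(e^{-h_k}+c'\epsilon(1-e^{-h_k})\big)|x_k|+o(1).$$

The constants $c,c'$ are uniform near the central plant and do not depend on the schedule. If $c'\epsilon<1$, then $x_k\to0$. The original setpoint therefore lies in $\mathcal E$. ∎

### B. Lightly damped plants

The plants in Theorem 2(i) were specially constructed. Among lightly damped plants with enough modes, repair is typical.

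**Theorem 3.** *Let $m=q\ge2$ and $n=2\nu$ with $\nu>q$. Let $A_0$ have eigenvalues $\pm i\omega_1,\dots,\pm i\omega_\nu$, where the $\omega_j$ are rationally independent. For almost every $(B,C)$ there is a neighbourhood of $A_0$ such that, for each $A$ in it, every single-actuator fault has a regular repair.*

*Proof.* By persistence, it suffices to treat one fault and $A=A_0$. Choose coordinates in which $A_0$ acts on the $j$th modal plane as $\omega_jJ$, where $J$ is rotation by $\pi/2$. On that plane,

$$R_h=\tfrac12\big(I+\cot(\omega_jh/2)J\big),\qquad R_h'=-\tfrac14\omega_j\big(1+\cot^2(\omega_jh/2)\big)J .$$

We first treat the $2\nu$ phases $\omega_ja,\omega_jb$ as free variables, with $\partial_a,\partial_b$ acting as derivatives in the direction $\omega$. Give the corresponding cotangents the values $(1\pm\tau_j)/(2\psi_j)$, where $\psi_j\ne0$. Then $S^{-1}=-2\psi_jJ$ on the $j$th plane, so $Z$ does not depend on $\tau$.

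For almost every $B$, the matrix $G$ has rank $q-1$ and its first column has a nonzero component $g_j$ in every plane. With $\beta$ the first unit vector, $Z\beta=0$ reads

$$\sum_j\psi_j\,CJg_j=0. \tag{7}$$

The pairs $(\psi,C)$ satisfying (7), with all $\psi_j\neq0$, form a manifold. For each $\psi$, almost every $C$ satisfying (7) gives $\operatorname{rank}Z=q-2$. Thus this rank condition fails only on a null subset of the manifold.

For almost every $C$, the vectors $Cg_j$ span $\mathbb R^q$ and any $q$ of the vectors $CJg_j$ are independent. Over these $C$, the projection of the manifold is a surjective submersion, because $\nu>q$. By Fubini's theorem, almost every $C$ admits a $\psi$ satisfying (7) with $\operatorname{rank}Z=q-2$. Fix such a $\psi$.

Substitution in (6) gives

$$W\beta=\tfrac12\sum_j(1+\tau_j)Cg_j,\qquad \partial_{a}Z\beta,\ \partial_bZ\beta=-\sum_j\Big(\psi_j^2+\tfrac14(1\pm\tau_j)^2\Big)\omega_jCJg_j .$$

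For almost every $C$ we have $\operatorname{rank}CG=q-1$, so the second condition in (5) holds for almost every $\tau$.

For the third, let $f_j$ be the class of $\omega_jCJg_j$ in the plane $\mathbb R^q/\operatorname{im}Z$. Some pair $f_j,f_l$ is independent. In that plane, the determinant of the sum and the difference of the two derivatives is a polynomial in $\tau$. Its coefficient of $\tau_j^2\tau_l$ is $\frac12\det(f_j,f_l)\ne0$. Hence (5) holds for almost every $\tau$.

By the implicit function theorem, all nearby phases also satisfy (5) after a small change of $\beta$ and small shifts of the two phase vectors along $\omega$. By Kronecker's theorem, there are $a,b>1$ whose phases are that near. The shifts then amount to small changes of $a$ and $b$. ∎

### C. Tuning the periods by feedback

The periods of a regular repair depend on the plant. Small model errors can be removed by applying low-gain integral action, in the manner of Davison [10], to the periods as well as the inputs.

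**Theorem 4.** *Let $A$ be Hurwitz, let $s=q-1$, and suppose that a regular repair exists. Let $v$ be measured, let $v_{ref}\notin\mathcal E$, and allow the periods to vary continuously. Then one controller achieves $v(t_k)\to v_{ref}$ exponentially for all sufficiently close plants, all sufficiently small constant disturbances of $\dot x$, and all initial conditions sufficiently close to the nominal cycle.*

*Proof.* For $\pi=(\bar u_0,\beta,a,b)\in\mathbb R^{2q}$, let

$$\Phi(\pi)=(C\bar x_0,\ C\delta)=(-CG\bar u_0-W\beta,\ Z\beta).$$

Since $v_{ref}\notin\mathcal E$, we obtain $\Phi(\pi_*)=(v_{ref},0)$ by choosing $\bar u_0$ and rescaling $\beta$ by a nonzero factor. This preserves (5).

The derivative of $Z\beta$ with respect to $(\beta,a,b)\in\mathbb R^{q+1}$ has rank $q$, so its kernel is spanned by $(\beta,0,0)$. The second condition in (5) then shows that $\Phi'(\pi_*)$ is invertible.

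Run cycle $j$ with parameters $\pi_j$, and set

$$\pi_{j+1}=\pi_j-\epsilon\,\Phi'(\pi_*)^{-1}\begin{bmatrix}v(t_{2j})-v_{ref}\\ v(t_{2j+1})-v(t_{2j})\end{bmatrix}.$$

In the coordinates $\tilde x=x_{2j}-\bar x_0(\pi_j)$ and $\tilde\pi=\pi_j-\pi_*$, the Jacobian of the cycle map at the origin is

$$\begin{bmatrix}A^{a+b}+O(\epsilon)&O(\epsilon)\\ O(\epsilon)&(1-\epsilon)I\end{bmatrix}.$$

Take a norm in which $A^{a+b}$ is a contraction. For small $\epsilon>0$, the Jacobian is a contraction in the norm $\sqrt\epsilon\,|\tilde x|+|\tilde\pi|$. The cycle map depends smoothly on the plant and the disturbance, so the attracting fixed point persists, with a common neighbourhood of attraction. At any fixed point, the update law forces both output samples to equal $v_{ref}$. ∎

### D. Undamped mechanical plants

Time-reversal symmetry makes the condition $Z\beta=0$ automatic. Consider

$$\ddot z+Kz=Eu,\qquad v=Hz,\qquad z\in\mathbb R^\nu,\quad q\le\nu, \tag{8}$$

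with $K$ symmetric and positive definite.

**Theorem 5.** *Fix any positive $a\ne b$. For almost every $(K,E,H)$, every fault that leaves $s$ actuators has $\dim\mathcal V(a,b)=\min(q,2s)$. In particular, this one schedule repairs every fault that leaves at least $q/2$ actuators.*

*Proof.* For almost every $K$, the inverses in Section III-A exist. Let $x=(z,\dot z)$, let $E_f$ contain the surviving columns of $E$, and put $Y=K^{-1}E_f$. Then $G$ has position block $-Y$ and velocity block zero.

With $\Pi=\operatorname{diag}(I,-I)$ we have $\Pi A\Pi=-A$, $\Pi G=G$ and $C\Pi=C$. Consequently $\Pi R_h\Pi=I-R_h$ and $\Pi S\Pi=-S$. Thus $Z=-Z$, and $Z=0$.

Next, $2R_a=S+I+(R_a-R_b)$, and

$$(R_a-R_b)S^{-1}=(A^a-A^b)(I-A^{a+b})^{-1}=\operatorname{diag}(d(K),d(K)),$$

where

$$d(\omega^2)=\frac{\sin(\omega(b-a)/2)}{\sin(\omega(a+b)/2)} .$$

Lemma 2 therefore gives $\mathcal V(a,b)=\operatorname{im}H[\,Y,\ d(K)Y\,]$.

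The function $d$ is not constant, so $d(K)$ has distinct eigenvalues for almost every $K$. Then $[Y,d(K)Y]$ attains rank $\min(\nu,2s)$: take as columns of $Y$ sums of disjoint pairs of eigenvectors, with one single eigenvector if needed. Hence this rank is attained for almost every $E$. A generic $H$ completes the proof. ∎

## V. Limits of the clock

For unstructured plants, the symmetry of (8) is absent, and we show that the clock cannot make up for two actuators. With $q=s+2$, each step adds one more equation than unknowns. This count alone proves nothing, because a carefully chosen schedule might make later equations repeat earlier ones. Lemma 4 excludes that possibility.

### A. Auxiliary results

The first lemma is a parameter count of the kind used in embedding theorems [11], with attention to the case of equality.

**Lemma 3.** *Let $\Theta$ and $X$ be real-analytic manifolds. Let $\mathcal Z\subset\Theta\times X$ be the zero set of finitely many analytic functions, with fibres $\mathcal Z_\vartheta\subset X$, and let $\Theta_0\subset\Theta$ be null. For almost every $\chi\in X$, every $\vartheta$ with $(\vartheta,\chi)\in\mathcal Z$ satisfies $\operatorname{codim}\mathcal Z_\vartheta\le\dim\Theta$, with strict inequality if $\vartheta\in\Theta_0$.*

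*Proof.* An analytic set is a countable union of connected analytic submanifolds [12]. We may assume that the projection to $\Theta$ has constant rank on each piece, by decomposing the locus of non-maximal rank and using induction on dimension.

Pieces of dimension less than $\dim X$ have null projection to $X$. If another piece $\mathcal Y$, of rank $\varrho$, contains $(\vartheta,\chi)$, then

$$\dim\mathcal Z_\vartheta\ge\dim\mathcal Y-\varrho\ge\dim X-\dim\Theta .$$

Equality throughout forces $\dim\mathcal Y=\dim X$ and $\varrho=\dim\Theta$. The part of such a piece lying over $\Theta_0$ is null in $\mathcal Y$, so its projection to $X$ is null. ∎

For the second lemma, fix $1\le r\le p$. Let $\Theta$ be the manifold of tuples

$$\vartheta=(h_0,\dots,h_r;\ \alpha_0,\dots,\alpha_{r-1};\ c_0,\dots,c_{r-1};\ \beta_1,\dots,\beta_r),$$

where $h_k>0$, $c_k\in\mathbb R$, $\beta_k\in\mathbb R^s$, and the $\alpha_k\in\mathbb R^p$ are independent with $|\alpha_0|=1$. Thus

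$$\dim\Theta=(r+1)+(rp-1)+r+rs=r(p+s+2). \tag{9}$$

Set $c_r=1$ and define $\alpha_r$ by $\sum_{k=0}^rc_k\alpha_k=0$. A *continuation* of $\vartheta$ is any triple $(h_{r+1},\alpha_{r+1},\beta_{r+1})\in(0,\infty)\times\mathbb R^p\times\mathbb R^s$.

For $\lambda\notin i\mathbb R$, put $z_k=e^{\lambda t_k}$ and $\Delta_k=z_{k+1}-z_k\ne0$. Consider the following linear equations in the row vectors $\kappa\in\mathbb C^p$ and $\gamma\in\mathbb C^s$:

$$\frac{\kappa\alpha_k}{\Delta_k}-\frac{\kappa\alpha_{k-1}}{\Delta_{k-1}}=\frac{\gamma\beta_k}{z_k},\qquad k=1,\dots,r+1. \tag{10}$$

Call $j$ such equations *essentially independent* if their rank is at least $j-1$ for all $\lambda\notin i\mathbb R$, and equals $j$ outside a discrete set.

**Lemma 4.**

*i) For every $\vartheta$, the first $r$ equations (10) are essentially independent.*

*ii) There is a null set $\Theta_0\subset\Theta$ such that, for every $\vartheta\notin\Theta_0$ and every continuation, all $r+1$ equations are essentially independent.*

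*Proof.* Let $\beta_{j,1}$ be the first entry of $\beta_j$, and define

$$\sigma_k=\sum_{j=1}^k\frac{\beta_{j,1}}{z_j},\qquad P=\sum_{k=0}^rc_k\Delta_k,\qquad Q=\sum_{k=0}^rc_k\Delta_k\sigma_k .$$

Restrict $\gamma$ to the form $(\zeta,0,\dots,0)$, which cannot increase the rank. The numbers $\kappa\alpha_0,\dots,\kappa\alpha_r$ are arbitrary subject to $\sum c_k\kappa\alpha_k=0$. The solutions of the first $r$ equations are therefore described by a scalar $\eta$ with

$$\kappa\alpha_k=\Delta_k(\eta+\zeta\sigma_k)\quad(0\le k\le r),\qquad \eta P+\zeta Q=0. \tag{11}$$

In the $r+1$ free variables $\kappa\alpha_0,\dots,\kappa\alpha_{r-1},\zeta$, the rank is thus $r$ if $(P,Q)\neq(0,0)$, and $r-1$ otherwise. The function $P$ is an exponential sum in $\lambda$ with leading term $z_{r+1}$, so its zeros are discrete. This proves i).

For ii), we exclude a null set of $\vartheta$ so that the following hold.

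- (a) The numbers $t_1,\dots,t_{r+1}$ are rationally independent.
- (b) All $r+2$ coefficients of $P$, as a combination of $z_0=1,z_1,\dots,z_{r+1}$, are nonzero.
- (c) The functions $P$ and $Q$ have no common zero outside $i\mathbb R$.
- (d) $P$ does not divide $Q$ in the Laurent ring $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_{r+1}^{\pm1}]$.

Conditions (a) and (b) clearly hold almost everywhere. By (a), the functions $z_1,\dots,z_{r+1}$ of $\lambda$ are algebraically independent. By (b), $P$ has degree one and at least three terms, so it is a prime of $\mathcal R$.

Now $Q$ is affine in $\beta_{r,1}$, with coefficient $\Delta_r/z_r$. This coefficient has no zero outside $i\mathbb R$ and is not divisible by $P$. With the other parameters fixed, (c) and (d) therefore exclude only countably many values of $\beta_{r,1}$.

By (c), the first $r$ equations have rank $r$ for every $\lambda\notin i\mathbb R$. It remains to show that, outside a discrete set, they do not imply the last one.

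If $\alpha_{r+1}\notin\operatorname{span}(\alpha_0,\dots,\alpha_{r-1})$, take $\gamma=0$ and a $\kappa$ that annihilates this span but not $\alpha_{r+1}$.

Otherwise, write $\alpha_{r+1}=\sum_{k<r}d_k\alpha_k$. The solution $(\eta,\zeta)=(-Q,P)$ of (11) satisfies the last equation exactly when

$$\Delta_{r+1}(P\sigma_{r+1}-Q)=\sum_{k<r}d_k\Delta_k(P\sigma_k-Q). \tag{12}$$

Both sides are entire in $\lambda$, so it suffices to show that (12) is not an identity. Suppose that it is.

Then $z_{r+2}U=V$ with $U,V\in\mathcal R$, where $U=P\sigma_{r+1}-Q$ is nonzero by (d). Comparing the largest exponents shows that $t_{r+2}=\sum_{k=1}^{r+1}\mu_kt_k$ with integers $\mu_k$. Hence $z_{r+2}=\prod z_k^{\mu_k}$, and (12) is an identity in $\mathcal R$. Reduce it modulo the prime $P$ and cancel $Q$, to obtain

$$\prod_{k=1}^{r+1}z_k^{\mu_k}\equiv z_{r+1}+\sum_{k<r}d_k\Delta_k\pmod P .$$

So the monomial on the left agrees with an affine function on the hyperplane $P=0$ of $\mathbb C^{r+1}$.

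On this hyperplane, $z_1,\dots,z_{r+1}$ are nonconstant and pairwise non-proportional affine functions. Indeed, a linear relation between two of $z_0,\dots,z_{r+1}$ would be a multiple of $P$, which has at least three terms. Unique factorisation of polynomials on the hyperplane now gives $\mu_k\ge0$ and $\sum\mu_k\le1$. Thus $t_{r+2}\le t_{r+1}$, contradicting $h_{r+1}>0$. ∎

### B. Two missing actuators

**Theorem 6.** *Let $s+2\le q\le n$. Almost every $(A,B_f,C)$ has the following properties.*

*i) For all positive periods and all inputs, if $v$ has the same value at $n-s+1$ consecutive sampling instants, then the plant is at rest from the first of them to the last.*

*ii) Under any schedule, $v(t_k)\to v_{ref}$ implies $v_{ref}\in\mathcal E$ and $v(t)\to v_{ref}$ in continuous time.*

*Proof.* i) By discarding outputs, assume $q=s+2$, and put $p=n-s-2$. We may assume that $G$ and $C$ have full rank and that $A$ has simple eigenvalues, none in $i\mathbb R$. Then $A^h-I$ is invertible for every real $h\ne0$. We must show that $C\delta_0=\dots=C\delta_{p+1}=0$ forces all these increments to vanish. This is trivial for $p=0$, so let $p\ge1$.

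*Step 1: either all increments vanish or none does.* For fixed $A,G$ and almost every $C$, the matrix $C(A^h-I)G$ is injective for all real $h\ne0$. This follows from Lemma 3: the pair $(h,\beta)$ with $|\beta|=1$ has $s$ parameters, whereas $C(A^h-I)G\beta=0$ imposes $q>s$ independent conditions on $C$.

By (1), $\delta_{k-1}=0$ gives $\delta_k=(A^{h_k}-I)G\beta_k$. Likewise, $\delta_k=0$ gives $\delta_{k-1}=(A^{-h_{k-1}}-I)G\beta_k$. In either case $\beta_k=0$, and both increments vanish.

*Step 2: modal coordinates.* Write $\ker C=\operatorname{im}T$ with $T\in\mathbb R^{n\times p}$. The property depends only on $(A,G,\ker C)$ and is invariant under changes of state coordinates. By Fubini's theorem, it suffices to prove it for almost every $(A,G,T)$ with $A$ in real modal form, for each possible number of complex pairs.

Such a plant is a list of triples $(\lambda,\kappa,\gamma)$, one for each real eigenvalue or conjugate pair. Here $\kappa$ and $\gamma$ are the modal rows of $T$ and $G$. The entries of a triple lie in $\mathbb F=\mathbb R$ or $\mathbb C$, and the real dimensions of these fields sum to $n$. Let $X$ be the manifold of all such lists with every $\lambda\notin i\mathbb R$.

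Suppose that no increment vanishes. Write $\delta_k=T\alpha_k$ and scale the solution so that $|\alpha_0|=1$. Let $r\le p$ be the first index at which $\alpha_r$ depends on its predecessors. Since $r+1\le p+1$, the solution determines a point $\vartheta\in\Theta$ and a continuation. The modal coordinate of $e_k$ is $z_k\kappa\alpha_k/\Delta_k$, so (1) says that every triple of the plant satisfies (10).

*Step 3: two counts.* For one triple, $j$ essentially independent equations define a set of codimension at least $j\dim_{\mathbb R}\mathbb F$. This is because the rank drops by at most one, and only for isolated $\lambda$. Imposed on every triple, they define a subset of $X$ of codimension at least $jn$.

Apply Lemma 3 to the first $r$ equations. By Lemma 4(i) and (9), every fibre has codimension at least $rn=\dim\Theta$. Hence, for almost every plant, any $\vartheta$ that occurs lies outside $\Theta_0$.

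Now apply Lemma 3 to all $r+1$ equations, with $\vartheta$ and its continuation as parameters. The parameter space has dimension

$$rn+1+p+s=(r+1)n-1 .$$

By Lemma 4(ii), the fibres with $\vartheta\notin\Theta_0$ have codimension at least $(r+1)n$. Hence, for almost every plant, no such $\vartheta$ occurs either. There are finitely many values of $r$, so i) follows.

ii) Put $\ell=n-s$. By i), the linear map

$$(e_0,\beta_1,\dots,\beta_{\ell-1})\mapsto(C\delta_0,\dots,C\delta_{\ell-1})$$

is injective for all positive periods. It depends continuously on them. On a compact range of periods there is therefore a constant $c$ with

$$|e_k|\le c\sum_{j=k}^{k+\ell-1}|v(t_{j+1})-v(t_j)| .$$

Thus $e_k\to0$. It follows that $v_{ref}=-\lim CGu_k\in\mathcal E$. Also $\dot x(t)=Ae^{A(t-t_k)}e_k\to0$, which gives convergence between samples. ∎

By Theorem 2(i), the hypothesis $q\ge s+2$ cannot be weakened to $q\ge s+1$.

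### C. Surplus actuators under an imposed schedule

Transposition turns Theorem 6 into a guarantee for schedules that the VA cannot choose. Keep (2), but allow any law in place of (3). We say that the VA achieves *exact recovery* if, for every bounded $u_c$, the signals $\theta$ and $u$ are bounded and $C\theta_k=0$ for $k\ge1$. Then $v(t_k)=C\xi_k$, the output of the healthy plant.

**Theorem 7.**

*i) Let $q+2\le s\le n$. For almost every plant, a linear VA that knows the next $n-q$ periods achieves exact recovery under every schedule.*

*ii) Let $s=q+1<n$ and $m=s+1$. For a given single fault, there is a nonempty open set of plants, each of which has an alternating schedule under which no VA achieves exact recovery.*

*Proof.* i) Put $\ell=n-q$. We claim that, with $x_0=0$, the map

$$(u_0,\dots,u_{\ell-1})\mapsto(Cx_1,\dots,Cx_{\ell-1},x_\ell)$$

is onto for all positive periods. Let $(\eta_1,\dots,\eta_{\ell-1},w_\ell)$ annihilate its image, and define

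$$w_k=(A^{h_k})^Tw_{k+1}+C^T\eta_k,\qquad 1\le k<\ell. \tag{13}$$

Annihilation means that $G^T(A^{h_k}-I)^Tw_{k+1}=0$ for $0\le k<\ell$. Read backwards, these are the equations (1) with zero output increments, for the triple $(A^T,C^T,G^T)$ in place of $(A,G,C)$. That triple has $q$ inputs and $s\ge q+2$ outputs. Theorem 6(i) gives $w_k=0$ for all $k$, and hence $\eta_k=0$. This proves the claim.

At step $k$, compute the least-norm inputs over the next $\ell$ steps that cancel the effect of $u_{c,k}$ on $C\theta_{k+1},\dots,C\theta_{k+\ell-1}$ and on $\theta_{k+\ell}$. At $k=0$, cancel the effect of $\theta_0$ as well. Apply the sum of all current plans. The gains are continuous in the periods, hence bounded, and exact recovery follows.

ii) By Theorem 2(i), the transposed triple has a regular repair for an open set of plants. Reversing its cycle gives an alternating schedule and a two-periodic solution of (13), for all $k$, with

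$$(A^{h_k}-I)^Tw_{k+1}=(-1)^k\delta,\qquad\delta\ne0,\qquad G^T\delta=0 .$$

Choose the lost column of $B$ so that $\delta^TA^{-1}B\neq0$. This persists under perturbation. If $C\theta_k=0$, then (2) and (13) give

$$w_{k+1}^T\theta_{k+1}-w_k^T\theta_k=(-1)^k\delta^TA^{-1}Bu_{c,k}.$$

A suitable bounded alternating $u_c$ therefore makes $\theta$ unbounded. ∎

## VI. Example

Consider two coupled masses, modelled by (8) with

$$K=\frac12\begin{pmatrix}5&-3\\-3&5\end{pmatrix},\qquad E=H=I .$$

The natural frequencies are 1 and 2. After the loss of the second actuator, the masses can rest only at multiples of $(5,3)$.

Take $a=2\arctan(1/3)\approx0.644$ and $b=2\arctan2\approx2.214$. Solving (4) shows that any setpoint $(v_1,v_2)$ is held by the two forces

$$\bar u_0=-\tfrac45v_1+4v_2,\qquad\bar u_1=\tfrac{13}{10}v_1+\tfrac12v_2 .$$

For instance, start at $z=(0,1)$ with $\dot z=(-2,1)$. The force $4$, applied for time $a$, returns the masses to $(0,1)$ with velocity $(2,-1)$. The force $1/2$, applied for time $b$, restores the initial state. The ripple required by Lemma 1 is substantial: halfway through the longer interval, $z\approx(1.81,-0.19)$.

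The faulty plant is controllable and $a+b$ is non-pathological. With any nominal controller that is stable under this schedule, Theorem 1 gives a VA that makes the cycle globally attractive.

## VII. Conclusions

For tracking at the sampling instants, a controller that selects its periods can do without the actuator redundancy assumed in [1]. The clock replaces one missing actuator on an open set of plants, and it almost never replaces two unless the plant has special structure, such as that of an undamped mechanical system. The cost is intersample ripple.

Two questions remain open. For one missing actuator, Lemma 2 is an exact test for an alternating schedule, but we have no such test over all schedules. Also, the proof of Theorem 3 gives no bound on the periods, which may be long.

## References

[1] E. N. Osella, H. Haimovich and M. M. Seron, "Fault-tolerant control under controller-driven sampling using virtual actuator strategy," arXiv:1305.3252, 2013.

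[2] T. Steffen, *Control Reconfiguration of Dynamical Systems*, Springer, 2005.

[3] M. Araki and T. Hagiwara, "Pole assignment by multirate sampled-data output feedback," *Int. J. Control*, vol. 44, 1986.

[4] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Automat. Control*, vol. 32, 1987.

[5] J. Kim, G. Park, H. Shim and Y. Eun, "A zero-stealthy attack for sampled-data control systems via input redundancy," arXiv:1801.03609, 2018.

[6] E. J. Davison and S. H. Wang, "Properties and calculation of transmission zeros of linear multivariable systems," *Automatica*, vol. 10, 1974.

[7] M. Zamani, G. Bottegal and B. D. O. Anderson, "On the zero-freeness of tall multirate linear systems," arXiv:1308.4764, 2013.

[8] T. Chen and B. A. Francis, *Optimal Sampled-Data Control Systems*, Springer, 1995.

[9] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*, Springer, 2009.

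[10] E. J. Davison, "Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem," *IEEE Trans. Automat. Control*, vol. 21, 1976.

[11] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[12] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.
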